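# A Short Proof of the Limit Law of Aggregated Supremal Divergence Tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** Baudry, Broniatowski and Thommeret test for a second component in a mixture by estimating its weight for each value of its parameter, studentising, and taking the supremum. Their main result is that, under the null hypothesis, the studentised weights are jointly asymptotically Gaussian and their supremum converges to that of a Gaussian process. We obtain both statements, in every dimension, from one exact linear identity and one lemma on random signs. No preliminary rate of convergence and no path regularity of the estimator are needed.

The printed statement requires two provisos: a condition ensuring consistency, here compactness of the parameter set, and convergence of the estimated Hessian. Counter-examples show that it is false without either. The second proviso is automatic when the Hessian is computed by difference quotients.

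**Keywords:** Dual divergence estimators · Mixture models · Aggregated tests · Donsker classes · Sandwich variance

## 1 Dual Representation of Divergences and Aggregated Tests

Let $\varphi$ be differentiable and strictly convex, with convex conjugate $\varphi^\#$. For probability measures $Q\ll P$, the associated divergence satisfies

$$D_\varphi(Q,P)=\int\varphi\Big(\frac{dQ}{dP}\Big)dP=\sup_f\Big\{\int f\,dQ-\int\varphi^\#(f)\,dP\Big\},$$

where $f$ runs over any class of $Q$-integrable functions containing $\varphi'(dQ/dP)$. Substituting the empirical measure for $P$ gives the supremal estimators of [4, 9].

[2] use them to test one component against two in a mixture. The parameter of the second component is not identified under the null, so they maximise over it, as in [6]. Their Theorem 3 gives the joint limit law of the studentised weights. Their Theorems 4 and 5 extend it to the whole process and to its supremum, under regularity conditions of Glivenko–Cantelli type which are not listed. These three statements are the subject of this paper.

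[2] print no proofs. The route they indicate goes through càdlàg paths and [11] in dimension one, and through [3, 14] in higher dimension. [4, Theorem 3.2] treat a single estimator with three dominated derivatives. The closest general result is [12, Theorem 2], on indexed families of Z-estimators. Following [13, Theorem 5.21], it first establishes a rate and then feeds it back into an expansion. It does not cover studentisation, for which the usual tool is the uniform law of large numbers for squares of a Donsker class [14, Lemma 2.10.14].

Our proof uses none of these results. We write the estimating equation as an exact linear system and invert it, so the rate and the expansion come together. The variance estimator is handled by splitting the sample in two at random. The ingredients are classical. The linear system comes from Carathéodory's form of differentiability (see [1]) and plays the part of the mean value step in [5]. The use of random signs follows [7], and the consistency argument is that of [15].

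The proof is complete at Theorem 4, under the hypotheses of [2, Theorem 3] taken uniformly in the index and the two provisos. The rest of Section 5 covers the Glivenko–Cantelli setting, where we find a necessary and sufficient condition. Section 6 shows that the provisos cannot be dropped.

## 2 Notation and Hypotheses

Let $f_1(\cdot;\theta_1)$, $\theta_1\in\Theta_1\subset\mathbb R^p$, and $f_2(\cdot;t)$, $t\in\Theta_2\subset\mathbb R^q$, be probability densities with respect to a $\sigma$-finite measure $\lambda$. Put $\eta=(\pi,\theta_1)$ and

$$g_{\eta,t}=(1-\pi)f_1(\cdot;\theta_1)+\pi f_2(\cdot;t),\qquad(\eta,t)\in\Theta,$$

where $\pi$ may be negative. The null hypothesis holds throughout: $X_1,\dots,X_n$ are i.i.d. with law $P$ and density $f^*=f_1(\cdot;\theta_1^*)$, and $\eta^*=(0,\theta_1^*)$. We write $P_n$ for the empirical measure and $\mathbb G_n=\sqrt n(P_n-P)$.

Fix a probability density $g$ whose support lies in that of every $g_{\eta,t}$. The criterion is

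$$m_{\eta,t}=\int\varphi'(r)\,g\,d\lambda-\{r\varphi'(r)-\varphi(r)\},\qquad r=g/g_{\eta,t},$$

where the term in braces is $\varphi^\#(\varphi'(r))$. At $\eta=\eta^*$ it does not depend on $t$ and is denoted by $m_*$. We keep the standing hypotheses of [2]:

- The integral above converges absolutely, and $m_{\eta,t}(x)$ is continuous in $(\eta,t)$.
- The supremum of $m$ over any small enough ball around a point of $\Theta$ is $P$-integrable.
- $g_{\eta,t}=f^*$ implies $\eta=\eta^*$.

The last equality of densities is understood a.e. on $\{g>0\}$, the only set on which the criterion sees them. The uniqueness asserted in [2, Theorem 1] requires this reading.

Our first proviso is that **$\Theta$ is compact**, which [2] suggest for the existence of the estimator. Its role here is to ensure consistency.

**Theorem 1.** *$Pm_*$ is finite, and $Pm_{\eta,t}<Pm_*$ whenever $\eta\ne\eta^*$.*

*Proof.* Let $r^*=g/f^*$. Since $\varphi$ lies above its tangents,

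$$Pm_{\eta,t}=P\{\varphi(r)+\varphi'(r)(r^*-r)\}\le P\varphi(r^*)=Pm_*.$$

The right side is at least $\varphi(1)$ by Jensen's inequality, and is less than $+\infty$ by the integrability hypothesis. By strict convexity, equality forces $r=r^*$ $P$-a.s., hence $\eta=\eta^*$. ∎

**Definition 1.** Let $\Theta(t)=\{\eta:\pi<1,\ (\eta,t)\in\Theta\}$. The supremal estimator $\hat\eta_t=(\hat\pi_t,\hat\theta_{1,t})$ is any maximiser of $P_nm_{\eta,t}$ over $\Theta(t)$.

Fix $\mathcal T\subset\Theta_2$ such that some open ball $B$ centred at $\eta^*$ lies in $\Theta(t)$ for all $t\in\mathcal T$. **The symbols $o_P$ and $O_P$ are uniform in $t\in\mathcal T$.** We write $\Pr$ for outer probability, so no measurability of $\hat\eta_t$ is required. Random quantities need only be defined with probability tending to one.

## 3 Consistency of the Estimator

**Theorem 2.** *$\hat\eta_t-\eta^*=o_P(1)$.*

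*Proof.* Fix $\varepsilon>0$ and let $K=\{(\eta,t)\in\Theta:|\eta-\eta^*|\ge\varepsilon\}$. By continuity, monotone convergence and Theorem 1, each point of $K$ is the centre of an open ball $V$ with $P\sup_Vm<Pm_*$. Finitely many such balls $V_j$ cover $K$. By the law of large numbers, with probability tending to one,

$$\sup_KP_nm\le\max_jP_n\sup_{V_j}m<P_nm_*.$$

On this event no $(\hat\eta_t,t)$ lies in $K$, because $P_nm_{\hat\eta_t,t}\ge P_nm_*$. ∎

## 4 Asymptotic Distribution of the Studentised Estimator

Let $\psi_{\eta,t}=\nabla_\eta m_{\eta,t}$, $\psi_t=\psi_{\eta^*,t}$ and $\hat\psi_t=\psi_{\hat\eta_t,t}$. Consider the following conditions.

- **(A1)** Off a $\lambda$-null set, every $\eta\mapsto m_{\eta,t}(x)$ is differentiable on $B$. Moreover $P\psi_t=0$.
- **(A2)** $P\psi_{\eta,t}=H_t(\eta-\eta^*)+o(|\eta-\eta^*|)$ uniformly in $t$, where $H_t$ and $H_t^{-1}$ are bounded in $t$.
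- **(A3)** The class $\{\psi_{\eta,t}:\eta\in B,\ t\in\mathcal T\}$ is $P$-Donsker.
- **(A4)** $\int|\hat\psi_t-\psi_t|^2dP=o_P(1)$.

When $\mathcal T$ is a single point, all four are among the hypotheses of [2, Theorem 3].

Let $e_1,\dots,e_{p+1}$ be the canonical basis, and put

$$\ell_t=-e_1^\top H_t^{-1}\psi_t,\qquad a(t)=P\ell_t^2,\qquad b(t,t')=P\ell_t\ell_{t'},\qquad s_t=\ell_t/\sqrt{a(t)}.$$

We take $\inf_ta(t)>0$. For finite $\mathcal T$ this only says that the limiting covariance in [2] is defined. Given an estimator $H_{n,t}$ of $H_t$, put

$$a_n(t)=P_n\big(e_1^\top H_{n,t}^{-1}\hat\psi_t\big)^2,\qquad Z_n(t)=\sqrt{\frac n{a_n(t)}}\;\hat\pi_t.$$

In [2], $H_{n,t}$ is the Hessian of $P_nm_{\eta,t}$ at $\hat\eta_t$. Both $H_t$ and $H_{n,t}$ are symmetric there, so $a$, $b$ and $a_n$ are the $(1,1)$-entries of the usual sandwich matrices. Our second proviso is

- **(A5)** $H_{n,t}=H_t+o_P(1)$.

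**Theorem 3.** *Under (A1)–(A4),*

$$\sqrt n(\hat\eta_t-\eta^*)=-H_t^{-1}\mathbb G_n\psi_t+o_P(1),\tag{1}$$

$$P_n\hat\psi_t\hat\psi_t^\top=P\psi_t\psi_t^\top+o_P(1).\tag{2}$$

*If (A5) also holds, then*

$$Z_n(t)=\mathbb G_ns_t+o_P(1).\tag{3}$$

*In particular, if the hypotheses hold separately at $t_1,\dots,t_k$, then*

$$\big(Z_n(t_1),\dots,Z_n(t_k)\big)\xrightarrow{\mathcal L}\mathcal N(0,U),\qquad U_{ij}=\frac{b(t_i,t_j)}{\sqrt{a(t_i)a(t_j)}}.$$

We first recall what (A3) means [14, Section 2.1.2]. A class $\mathcal F\subset L^2(P)$ is Donsker if $\mathbb G_n$ converges in law in $\ell^\infty(\mathcal F)$ to a tight Gaussian process. Equivalently, $\{f-Pf:f\in\mathcal F\}$ is totally bounded in $L^2(P)$ and $\mathbb G_n$ is asymptotically equicontinuous on it. Thus $\sup_{\mathcal F}|\mathbb G_nf|=O_P(1)$, and for every $\varepsilon>0$,

$$\lim_{\delta\to0}\limsup_{n\to\infty}\Pr\Big(\sup_{h\in\mathcal F_\delta}|\mathbb G_nh|>\varepsilon\Big)=0,\tag{4}$$

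where $\mathcal F_\delta=\{f-f':f,f'\in\mathcal F,\ P(f-f')^2\le\delta^2\}$. For vector-valued classes this applies to each coordinate.

**Lemma 1.** *If $\mathcal F$ is Donsker, then (4) also holds with $P_nh^2$ in place of $|\mathbb G_nh|$.*

*Proof.* Put $\bar h=h-Ph$. Since $P_nh^2\le2P_n\bar h^2+2\delta^2$ on $\mathcal F_\delta$, it suffices to treat the event $E=\{\sup_{\mathcal F_\delta}P_n\bar h^2>16\varepsilon^2\}$. For $\sigma\in\{-1,1\}^n$ let

$$S_\sigma h=n^{-1/2}\sum_i\sigma_i\bar h(X_i).$$

First fix a sample in $E$, and $h\in\mathcal F_\delta$ with $v=P_n\bar h^2>16\varepsilon^2$. For uniformly random $\sigma$, the variable $Y=(S_\sigma h)^2$ has $\mathbb EY=v$ and $\mathbb EY^2\le3v^2$. The Cauchy–Schwarz inequality, used as by Paley and Zygmund, gives

$$\tfrac34v\le\mathbb E\big[Y\mathbf 1_{Y>v/4}\big]\le\big(3v^2\Pr(Y>v/4)\big)^{1/2}.$$

So $|S_\sigma h|>2\varepsilon$ for a proportion at least $3/16$ of the sign vectors. Integrating over samples,

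$$\tfrac3{16}\Pr(E)\le2^{-n}\sum_\sigma\Pr\Big(\sup_{\mathcal F_\delta}|S_\sigma h|>2\varepsilon\Big).\tag{5}$$

Now fix $\sigma$, with $k$ plus signs. Then $S_\sigma=\sqrt{k/n}\,\mathbb G'_k-\sqrt{1-k/n}\,\mathbb G''_{n-k}$, where $\mathbb G'$ and $\mathbb G''$ are the empirical processes of the two subsamples. Let $p_k(\delta)$ be the probability in (4) at sample size $k$, with $p_0=0$. The right side of (5) is at most $2\,\mathbb E\,p_N(\delta)$, where $N$ is binomial $(n,1/2)$. As $N\to\infty$ in probability,

$$\limsup_n\Pr(E)\le\tfrac{32}3\limsup_kp_k(\delta),$$

which tends to $0$ with $\delta$ by (4). ∎

*Proof of Theorem 3.* By Theorem 2 we may work on the event that all $\hat\eta_t$ lie in $B$. There $P_n\hat\psi_t=0$. Put $u_t=\hat\eta_t-\eta^*$ and

$$A_t=H_t+\frac{(P\hat\psi_t-H_tu_t)\,u_t^\top}{|u_t|^2},$$

with $A_t=H_t$ if $u_t=0$. By construction $A_tu_t=P\hat\psi_t$, which gives the exact identity

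$$A_t\,\sqrt n\,u_t=-\mathbb G_n\hat\psi_t.\tag{6}$$

By (A2) and Theorem 2, $A_t=H_t+o_P(1)$. Since $H_t^{-1}$ is bounded, $A_t^{-1}=H_t^{-1}+o_P(1)$. By (A4) and (4), $\mathbb G_n\hat\psi_t=\mathbb G_n\psi_t+o_P(1)$, and this is $O_P(1)$. Solving (6) proves (1).

For (2), note that the $\psi_t$ are centred, so they form a totally bounded, hence bounded, subset of $L^2(P)$. Given $\delta>0$, choose a map $t\mapsto\bar t\in\mathcal T$ with finite range and $\|\psi_t-\psi_{\bar t}\|_{L^2(P)}\le\delta/2$. Compare successive terms in the list

$$P_n\hat\psi_t\hat\psi_t^\top,\qquad P_n\psi_{\bar t}\psi_{\bar t}^\top,\qquad P\psi_{\bar t}\psi_{\bar t}^\top,\qquad P\psi_t\psi_t^\top.$$

The middle difference is $o_P(1)$ by the law of large numbers for finitely many functions. For the other two, use

$$\|Q(ff^\top-hh^\top)\|\le\|f-h\|_{L^2(Q)}\big(\|f-h\|_{L^2(Q)}+2\|h\|_{L^2(Q)}\big)$$

with $h=\psi_{\bar t}$. Taking $Q=P$ shows that the last difference is $O(\delta)$. For the first, take $Q=P_n$. By (A4), $\sup_t\|\hat\psi_t-\psi_{\bar t}\|_{L^2(P)}\le\delta$ with probability tending to one, so Lemma 1 applies to the coordinates of $\hat\psi_t-\psi_{\bar t}$. Letting $n\to\infty$ and then $\delta\to0$ proves (2).

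Finally, (2) and (A5) give $a_n(t)=a(t)+o_P(1)$, and the first coordinate of (1) yields (3). The last assertion follows from (3) at each $t_i$ and the central limit theorem in $\mathbb R^k$. ∎

## 5 Asymptotic Distribution of the Supremum

The aggregated statistic is $T_n=\sup_{t\in\mathcal T}Z_n(t)$, with $\mathcal T=\Theta_2$ in [2].

**Theorem 4.** *Under (A1)–(A5), $Z_n$ converges in law in $\ell^\infty(\mathcal T)$ to a tight centred Gaussian process $W$ with covariance $b(t,t')/\sqrt{a(t)a(t')}$, and*

$$T_n\xrightarrow{\mathcal L}\sup_{t\in\mathcal T}W(t).$$

*Proof.* By (A3), $(\mathbb G_n\psi_t)_t$ converges to a tight centred Gaussian process. The map $(z_t)_t\mapsto(-e_1^\top H_t^{-1}z_t/\sqrt{a(t)})_t$ is linear and bounded for the supremum norm, and sends $(\mathbb G_n\psi_t)_t$ to $(\mathbb G_ns_t)_t$. The latter therefore converges to $W$, and so does $Z_n$ by (3). The supremum is a continuous functional on $\ell^\infty(\mathcal T)$. ∎

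This completes the proof of the main result. Since [2] speak of Glivenko–Cantelli classes of derivatives, we also run the argument under such conditions, in place of (A2)–(A5).

- **(G)** Condition (A1) holds, with $m$ twice continuously differentiable in $\eta\in B$. The classes $\{D^2_\eta m_{\eta,t}\}$ and $\{\psi_{\eta,t}\psi_{\eta,t}^\top\}$, indexed by $B\times\mathcal T$, are Glivenko–Cantelli. Their means are continuous at $\eta^*$, uniformly in $t$. The matrices $H_t=PD^2_\eta m_{\eta^*,t}$, $H_t^{-1}$ and $P\psi_t\psi_t^\top$ are bounded in $t$.

**Theorem 5.** *Assume (G), and let $H_{n,t}$ be the Hessian used in [2]. Then (A5) holds, and the conclusion of Theorem 4 holds if and only if $\{s_t:t\in\mathcal T\}$ is Donsker.*

*Proof.* This time take $A_t=\int_0^1P_nD^2_\eta m_{\eta^*+yu_t,t}\,dy$. The equation $P_n\hat\psi_t=0$ becomes $A_t\sqrt n\,u_t=-\mathbb G_n\psi_t$. Condition (G) and Theorem 2 give $A_t=H_t+o_P(1)$, (A5) and (2) directly. With $Y_t=-H_t^{-1}\mathbb G_n\psi_t$, it follows that

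$$Z_n(t)=\mathbb G_ns_t+o_P(1)\,|Y_t|.$$

The first coordinate of $Y_t$ is $\sqrt{a(t)}\,\mathbb G_ns_t$. To bound the others, consider the last $p$ rows of $H_tY_t=-\mathbb G_n\psi_t$. Neither their right side nor the lower right $p\times p$ block of $H_t$ depends on $t$, because $m$ does not when $\pi=0$. That right side is thus $O_P(1)$. The matrix $H_t$ is invertible and is a limit of Hessians at interior maxima, so it is negative definite and the block is invertible. Hence $|Y_t|\le C|\mathbb G_ns_t|+O_P(1)$, and

$$|Z_n(t)-\mathbb G_ns_t|\le o_P(1)\,\big(1+|\mathbb G_ns_t|\big).$$

If either $Z_n(t)$ or $\mathbb G_ns_t$ is $O_P(1)$, then so is the other, and (3) holds. So one of the two processes converges to a tight limit exactly when the other does, and the limits agree. ∎

Thus any conditions which, together with (G), yield the functional limit must imply that $\{s_t\}$ is Donsker. Ordinary smoothness in $t$ is enough. This is a case of the central limit theorem of [8], and we include a short proof by the standard Sobolev embedding method.

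**Lemma 2.** *In Theorem 5, $\{s_t\}$ is Donsker if $|\psi_t-\psi_{t'}|\le L|t-t'|$ on $\mathcal T$ for a function $L$ with $PL^2<\infty$.*

*Proof.* As in Theorem 4, it suffices to treat each coordinate $f_t$ of $\psi_t$. Extend it to a closed ball $D\supset\mathcal T$ by $f_t=\inf_{t'\in\mathcal T}(f_{t'}+L|t-t'|)$, which keeps the Lipschitz bound. Let $S(t)=n^{-1/2}\sum_i\sigma_if_t(X_i)$ with independent uniform signs, and write $|S|_{1/2}=\sup_{t\ne t'}|S(t)-S(t')|/|t-t'|^{1/2}$.

Morrey's inequality on $D\subset\mathbb R^q$ states that $|S|_{1/2}\le C\|\nabla S\|_{L^{2q}(D)}$. Khintchine's inequality gives $\mathbb E_\sigma|\nabla S(t)|^{2q}\le C(P_nL^2)^q$ for a.e. $t$. The symmetrisation inequality [14, Lemma 2.3.1] supplies the first step in

$$\mathbb E\,|\mathbb G_nf_\cdot|_{1/2}\le2\,\mathbb E\,|S|_{1/2}\le C(PL^2)^{1/2}.$$

Also $\mathbb G_nf_t$ has bounded variance at any fixed $t$. By the Arzelà–Ascoli theorem, $\mathbb G_nf_\cdot$ is tight in $C(D)$. The central limit theorem identifies its limit. ∎

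## 6 Choice of the Hessian and Counter-Examples

The exact Hessian satisfies (A5) under (G). With a numerical derivative, a classical device (see [10, Section 7]), nothing beyond (A1)–(A4) is needed.

**Proposition 1.** *Under (A1)–(A4), the matrix with columns $n^{1/4}P_n\psi_{\hat\eta_t+n^{-1/4}e_j,\,t}$ satisfies (A5).*

*Proof.* By (A3), replacing $P_n$ by $P$ changes a column by $O_P(n^{-1/4})$. By (1), $u_t=O_P(n^{-1/2})$. So by (A2) the $j$-th column is $H_t(n^{1/4}u_t+e_j)+o_P(1)=H_te_j+o_P(1)$. ∎

**Proposition 2.** *There are models satisfying all the printed hypotheses of [2, Theorem 3], with the exact Hessian, in which respectively*

1. *$\Theta$ is compact, (A5) fails, and $Z_n(t)\xrightarrow{\mathcal L}\mathcal N(0,3)$;*
2. *$\Theta$ is not compact, (A5) holds, and $|Z_n(t)|\to\infty$ in probability.*

*Proof.* Take the sample space $\{\partial\}\cup\mathbb R^2$, which is Borel isomorphic to $\mathbb R$. Let $\lambda$ be the unit mass at $\partial$ plus Lebesgue measure. The second component is the unit mass at $\partial$ for every $t\in[-1,1]$, so we drop $t$. For a real parameter $\theta\in\Theta_1$, the first component is

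$$(1-c(\theta))\,\delta_\partial+c(\theta)\,\mathcal N(\mu(\theta),I_2).$$

In both models $c$ and $\mu$ will be bounded with bounded continuous derivatives, $\mu$ will be injective, $1/3\le c\le2/3$, $c(0)=1/2$ and $\mu(0)=0$. Let $|\pi|\le1/4$, $\theta^*=0$, $g=f^*$ and $\varphi(x)=-\log x+x-1$, so that $m_\eta=\log(g_\eta/f^*)$.

The functions $m_\eta$ and the coordinates of $\psi_\eta$ are linear combinations, with bounded coefficients, of four fixed square-integrable functions. The standing hypotheses of [2] and (A1) follow, as does the Donsker property over the whole parameter set.

Let $R$ be the proportion of observations in the plane and $\xi=(\xi_1,\xi_2)$ their mean. Then $R=1/2+O_P(n^{-1/2})$ and $\sqrt n\,\xi\xrightarrow{\mathcal L}\mathcal N(0,2I_2)$. With $\rho=(1-\pi)c(\theta)$,

$$P_nm_\eta=(1-R)\log(1-\rho)+R\log\rho-\tfrac R2|\xi-\mu(\theta)|^2+\text{const}.$$

Hence $\mu(\hat\theta)$ is a point of $\mu(\Theta_1)$ nearest to $\xi$, and $\hat\pi=1-R/c(\hat\theta)$, provided this value lies in $[-1/4,1/4]$. In both models it tends to $0$ in probability.

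*First model.* Let $\Theta_1=[-1/4,1/4]$, $c(\theta)=e^\theta/2$ and $\mu(\theta)=(\theta,w(\theta))$, where

$$w(\theta)=\int_0^\theta y^2\operatorname{dist}(y^{-3},\mathbb Z)\,dy.$$

Then $w'(0)=w''(0)=0$ and $|w(\theta)|\le|\theta|^3$, whereas $|w''(\theta)|\ge2\theta^{-2}$ off a countable set. We have $|\hat\theta|\le2|\xi|=O_P(n^{-1/2})$, so (A4) holds. Differentiation at $\eta^*$ gives (A2), with

$$-H=-PD^2m_{\eta^*}=P\psi\psi^\top=\begin{pmatrix}1&-1\\-1&3/2\end{pmatrix},\qquad a=3.$$

For $\hat\theta$ to take a given interior value, $\xi$ must lie on a given line, which has probability zero. So with probability tending to one $\hat\theta$ avoids the countable set, the Hessian exists, and

$$H_n=H+\kappa_ne_2e_2^\top+o_P(1),\qquad\kappa_n=R\,w''(\hat\theta)\,(\xi_2-w(\hat\theta)).$$

Since $n\hat\theta^2=O_P(1)$ and $\sqrt n(\xi_2-w(\hat\theta))\xrightarrow{\mathcal L}\mathcal N(0,2)$, we get $|\kappa_n|\to\infty$ in probability. Thus $H_n$ is invertible with probability tending to one, and $H_n^{-1}\to\operatorname{diag}(-1,0)$. By (2), $a_n\to1$, while (1) gives $\sqrt n\,\hat\pi\xrightarrow{\mathcal L}\mathcal N(0,3)$.

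*Second model.* Let $\Theta_1=\{k+y:k\in\mathbb Z,\ |y|\le1/4\}$. With $\epsilon_0=0$ and $\epsilon_k=1/k$ otherwise, put

$$c(k+y)=\tfrac12+\tfrac16\epsilon_k,\qquad\mu(k+y)=(y,\epsilon_k^3).$$

The range of $(c,\mu)$ is compact, so a maximiser exists. Write $\hat\theta=\hat k+\hat y$. The nearest point satisfies $\hat y\to0$ and $\epsilon_{\hat k}^3/\xi_2\to1$ in probability, the latter because $\epsilon_{k+1}/\epsilon_k\to1$ as $|k|\to\infty$.

The coefficients of the gradient and Hessian of $m$ are continuous functions of $(\pi,y,\epsilon_k)$. Hence (A2), (A4) and (A5) hold with $H=PD^2m_{\eta^*}=-\operatorname{diag}(1,1/2)$, and $a_n\to a=1$. However,

$$\hat\pi=\big(\tfrac13+o_P(1)\big)\,\xi_2^{1/3}+O_P(n^{-1/2})$$

is of exact order $n^{-1/6}$ in probability, so $|Z_n|\to\infty$. ∎
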